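# Strategic Querying with an Optimal Transient Rate and a Second-Order Steady-State Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constant-stepsize SGD iteration for a finite sum when the optimizer chooses which user to query. Jiang, Wai and Alizadeh showed that this choice can shorten the transient state. Their bounds have a steady-state error proportional to the stepsize $\alpha$, even for an oracle that sees every gradient. We propose Balanced Gradient Querying (BGQ), a deterministic rule that makes one query per iteration. Under the assumptions of their oracle theorem and for small stepsizes, BGQ has a faster guaranteed decay than their oracle and a steady-state error of order $\alpha^2$. It needs no uniform bound on gradient dissimilarity. The $\alpha^2$ bound also holds for nonconvex objectives satisfying the Polyak–Łojasiewicz (PL) condition. Lower bounds show that the decay exponent, the steady-state error on the PL class, and the inverse dependence of the stepsize on the number of users cannot be improved in the worst case.

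## I. Introduction

When gradients must be obtained from individual users, the number of queries can matter more than computation. Consider the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x)$$

and the iteration

$$x_{t+1}=x_t-\alpha\nabla f_{i_t}(x_t),\tag{1}$$

where $\alpha$ is fixed and only the indices $i_t$ may be designed. The error first decays geometrically (the transient state) and then levels off (the steady state).

The two states seem to call for opposite strategies. To speed up the transient, one should query helpful users more often than the rest. The known ways to make the steady-state error of (1) second order in $\alpha$ query all users equally often, so that their noise cancels.

*Can a single rule, with one query per iteration, obtain both the full benefit of user heterogeneity and the smallest possible steady-state error?*

We show that it can. Let $L$ be the smoothness constant, $\mu$ the PL constant, and $\nu$ the noise level. Let $1+\gamma$ be the factor by which the best user's first-order improvement exceeds the average. Our contributions are as follows.

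1. For convex users and small stepsizes, BGQ decays at a rate arbitrarily close to $e^{-2(1+\gamma)\alpha\mu t}$, down to an error of order $\alpha^2$. Without convexity it still reaches an error of order $\alpha^2$, and it is accelerated down to order $\alpha$ (Theorem 1). Steady-state improvement for a one-query rule and the nonconvex case were both left open in [1].
2. In the worst case, no query sequence improves the exponent $2(1+\gamma)\alpha\mu$ or the order $\alpha^2\min(n,d)L^2\nu^2/\mu$ of the steady-state error. Acceleration with one query per iteration requires $\alpha=O(1/(nL))$ (Theorem 2).
3. The oracle rule of [1] can stall at an error of order $\alpha$ under its own assumptions (Proposition 2). So BGQ can outperform that algorithm, and not only its analysis.

**Related Work:** Two lines of research are closest to ours.

*Biased selection:* Jiang, Wai and Alizadeh [1] introduced Oracle Gradient Querying (OGQ), which maximizes an expected improvement (EI) using all current gradients. Their one-query rule, Strategic Gradient Querying (SGQ), maximizes an upper confidence bound on the EI computed from stored gradients. Its guarantee [1, Theorem 2] assumes $\|\nabla f_i-\nabla f\|\le\Delta$ everywhere and has a steady-state term of order $\alpha nL\Delta^2/\mu$. We take the EI, the stored gradients and the confidence radius from [1]. Earlier, Cho, Wang and Joshi [2] proved that favoring high-loss clients speeds up federated averaging, at the price of a non-vanishing bias term.

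*Balanced orderings:* Random reshuffling [3], [4] and GraB [5] use every component once per epoch. GraB orders stale gradients so that their centered partial sums stay small. After $T$ steps its error on PL objectives is $\tilde O(H^2L^2\nu^2/(\mu^3T^2))$, where $H$ is a balancing constant [5], [6]. Cha, Lee and Yun [6] proved a corresponding lower bound for permutations, without the factor $H^2$. Our ordering step follows GraB, and Theorem 1(a) by itself is a guarantee of this type. Permutations cannot gain the factor $1+\gamma$ in general (Theorem 2(a)). The new difficulty is to keep the cancellation while the query frequencies are unequal and adapt to stale gradients.

We also use the idea of carrying rounding errors forward, as in sum-up rounding [7], and a virtual iterate, as in the analysis of error feedback [8].

**Paper Overview:** Section II develops BGQ and states its guarantee. Section III gives the lower bounds, and Section IV concludes. Section V relates our assumptions to those of [1]. The remaining proofs are in the Appendix.

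### A. Basic Notations

The norm is Euclidean, and $[[1,n]]=\{1,\dots,n\}$. As in [1], $f$ has a unique minimizer $x^*$. We write $G(x)=f(x)-f(x^*)$, $G_t=G(x_t)$, $r=\min(n,d)$ and $\log_+=\max(\log,0)$. A *one-query rule* may read all $\nabla f_i(x_0)$ at initialization, as SGQ does. Afterwards it sees only $\nabla f_{i_t}(x_t)$ at step $t$.

## II. The BGQ Algorithm

**Assumption 1.** Every $\nabla f_i$ is $L$-Lipschitz. (This constant is called $L_{\max}$ in [1].)

**Assumption 2.** $\|\nabla f(x)\|^2\ge2\mu G(x)$ for all $x$, where $\mu>0$.

Put $\kappa=L/\mu$. The PL condition implies quadratic growth and an error bound [9, Theorem 2 and its proof]:

$$G(x)\ge\tfrac\mu2\|x-x^*\|^2,\qquad\|\nabla f(x)\|\ge\mu\|x-x^*\|.\tag{2}$$

The next two assumptions only name constants. They do not restrict the problem class.

**Assumption 3.** $\|\nabla f_i(x)\|\le\nu+\tau\|\nabla f(x)\|$ for all $i$ and $x$, where $\nu\ge0$ and $\tau\ge1$.

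By (2), this always holds with $\nu=\max_i\|\nabla f_i(x^*)\|$ and $\tau=\kappa$. The dissimilarity bound of [1] gives $\nu=\Delta$ and $\tau=1$.

**Assumption 4 (Heterogeneity gain).** $\max_i\langle\nabla f(x),\nabla f_i(x)\rangle\ge(1+\gamma)\|\nabla f(x)\|^2$ for all $x$, where $\gamma\ge0$.

This always holds with $\gamma=0$. The EI heterogeneity assumption of [1] gives $\gamma=\sqrt{C_1/c}>0$ (Section V). Taking $\tau=\kappa$ and $\|x\|\to\infty$ shows that $1+\gamma\le\kappa$.

BGQ works in blocks. Fix $\delta\in(0,1/4]$ and set

$$M=\frac{2n}{\delta},\qquad\theta=\frac{3000\,\alpha nL}{\delta^2},\qquad W=\Big\{w\in\mathbb R^n:\ \sum_iw_i=1,\ w_i\ge\frac\delta n\Big\}.$$

For each block of about $M$ steps, BGQ chooses query frequencies $w\in W$. It maximizes a *lower* confidence bound on the improvement of the resulting *mixture* of users. This lets noisy but helpful users offset one another, and it rejects gains that staleness could explain. The next lemma turns frequencies into a query sequence. Both parts are classical vector-balancing arguments (see [10]).

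**Lemma 1.**

(i) Given $b\in\mathbb R^n$ and $g_1,\dots,g_n\in\mathbb R^d$, one can find $m_i\in\{\lfloor b_i\rfloor,\lceil b_i\rceil\}$ with $\|\sum_i(m_i-b_i)g_i\|\le\sqrt r\max_i\|g_i\|$.

(ii) Any $N$ vectors of norm at most $1$ with sum zero can be ordered so that all partial sums have norm at most $\sqrt N$.

*Proof.* (i) While more than $r$ entries of $b$ are fractional, the corresponding $g_i$ are linearly dependent. Move those entries along a dependence until one becomes an integer. This preserves $\sum_i b_ig_i$. Then round the remaining entries one at a time, choosing up or down so that the new error has nonpositive inner product with the accumulated error. Each of these at most $r$ roundings adds at most $\max_i\|g_i\|^2$ to the squared error.

(ii) If $S$ is the current partial sum, the unused vectors sum to $-S$. One of them has nonpositive inner product with $S$, and appending it increases $\|S\|^2$ by at most $1$. ∎

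Let $H\in[\sqrt r,M]$ be such that every zero-sum family of at most $2M$ vectors in the unit ball of $\mathbb R^r$ has an ordering with all partial sums of norm at most $H$. There are three choices:

- $H=2\sqrt{n/\delta}$, by the greedy procedure of Lemma 1(ii);
- $H=r$, by the Steinitz bound of Grinberg and Sevast'yanov [11];
- $H=O(\sqrt r)$, by the Euclidean Steinitz bound in the recent preprint [12].

Our proofs work for any of them.

> **Algorithm 1: BGQ**
>
> **Input:** $x_0,\alpha,L,\delta$. Query every user at $x_0$. Set $t_0=0$ and $D^0=0\in\mathbb R^n$.
>
> **For** $k=0,1,2,\dots$:
>
> 1. Let $g_i^k=\nabla f_i(z_i^k)$ be the latest gradient received from user $i$, and let $\bar g^k$ be their average. Set
> $$y_k=x_{t_k}+\alpha\sum_iD_i^kg_i^k,\qquad\epsilon_k=L\max_i\|z_i^k-y_k\|.$$
> 2. Choose $w^k\in W$ so that $u_k=\sum_iw_i^kg_i^k$ maximizes the concave function
> $$J_k(u)=\langle\bar g^k,u\rangle-\epsilon_k\|u\|-\theta\|u\|^2.$$
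> 3. Round $b=Mw^k-D^k$ to $m^k$ by Lemma 1(i), using the vectors $g_i^k$. Set $D^{k+1}=m^k-b$ and $N_k=\sum_im_i^k$.
> 4. List user $i$ exactly $m_i^k$ times. Order the list so that the partial sums of the vectors $g_i^k-N_k^{-1}\sum_jm_j^kg_j^k$ have norm at most $2H\max_i\|g_i^k\|$.
> 5. Run (1) along the list, and set $t_{k+1}=t_k+N_k$.

Since $|D_i^k|\le1$ and $Mw_i^k\ge2$, every user is queried in every block. Also $t_k=kM+\sum_iD_i^k$, so

$$t_k\le kM+n,\qquad N_k+n\le M+3n\le2M.\tag{3}$$

The stored gradients affect only the choice of indices. Every update is the plain step (1).

### A. Analysis for BGQ

We measure the improvement available from mixtures by

$$\Phi_\eta(x)=\max\big\{\langle\nabla f(x),v\rangle-\eta\|v\|^2:\ v\in\operatorname{conv}\{\nabla f_i(x)\}_{i=1}^n\big\}.$$

Inserting the best single user leaves a noise term of order $\eta\nu^2$. The following lemma shows that, under convexity, a mixture keeps the gain with no noise term.

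**Lemma 2.** Let Assumptions 1, 2 and 4 hold. Suppose either that $f$ is $\mu$-strongly convex and $K=4\kappa$, or that every $f_i$ is convex and $K=4n\kappa/\delta$. Then for all $x$ and all $\eta>0$,

$$\Phi_\eta(x)\ge(1+\gamma-\delta-\eta K^2)\|\nabla f(x)\|^2.$$

**Theorem 1 (BGQ Algorithm).** Let Assumptions 1–4 hold, and let

$$0<\alpha\le\frac{\delta^3}{24000\,nL\tau^2}.\tag{4}$$

Define

$$q=2(1-3\delta)\alpha\mu,\qquad F=\frac{10^5\alpha^2H^2L^2\nu^2}{\delta\mu}.$$

Then BGQ satisfies the following bounds for every $t\ge0$.

**(a)** Without any convexity,
$$G_t\le(1+\delta)e^{-qt}G_0+F.$$

**(b)** Without any convexity,
$$G_t\le(1+\delta)e^{-(1+\gamma)qt}G_0+\frac{10^5\alpha nL\nu^2}{\delta^2(1+\gamma)\mu}.$$

**(c)** In either case of Lemma 2, if (4) also holds with $K$ in place of $\tau$, then
$$G_t\le(1+\delta)e^{-(1+\gamma)qt}G_0+\frac{K^2F}{1+\gamma}.$$
If moreover $\nu>0$, then $G_t\le2F$ for all
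$$t\ge\frac{\log_+(G_0/F)}{(1+\gamma)q}+\frac{\log(3K^2)}q.\tag{5}$$

For comparison, the contraction per step proved in [1] for OGQ and SGQ is at most $(1.71+1.42\gamma)\alpha\mu$ (Section V). Our exponent exceeds this when $\delta\le1/30$. Part of the difference is sharper bookkeeping, since the natural exponent without acceleration is $2\alpha\mu$.

The main improvement is in the steady state. For fixed $\delta$ and $\tau=1$, condition (4) has the order $1/(nL)$ that SGQ also requires. With greedy ordering, the SGQ term of order $\alpha nL\Delta^2/\mu$ is then replaced by one of order $\alpha^2nL^2\Delta^2/\mu$.

Part (c) needs only the problem assumptions of the oracle theorem [1, Theorem 1]. As $\alpha\to0$, the first term of (5) dominates. Thus BGQ reaches the error level of balanced permutations with a transient bound that is shorter by the factor $1+\gamma$.

**Remark 1.** The numerical constants are not optimized, and (4) has a smaller constant than the stepsize condition of SGQ. The stepsize range of OGQ does not depend on $n$. Theorem 2(c) shows that no accelerated one-query rule can share this feature.

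## III. Lower Bounds

**Theorem 2.** The iteration (1) has the following limitations.

**(a) Transient rate.** Let $n\ge2$, $0\le\gamma\le n-1$, $L=(1+\gamma)\mu$ and $0<\alpha<1/L$. There is a convex quadratic instance of Assumptions 1–4 on which every query sequence satisfies
$$G_t\ge(1-(1+\gamma)\alpha\mu)^{2t}G_0.$$
Every sequence made of consecutive permutations satisfies $G_t\ge e^{-2\alpha\mu t/(1-\alpha L)}G_0$ at the end of each epoch.

**(b) Steady state.** Let $r'=\min(n,d-1)\ge2$, $L\ge1000\mu$, $\nu>0$ and $0<\alpha\le1/(nL)$. There are an instance of Assumptions 1–3 with $\tau=1$ and a point $x_0$ such that every query sequence satisfies
$$G_t\ge10^{-10}\,\frac{\alpha^2r'L^2\nu^2}{\mu}\qquad\text{for all }t\ge0.$$

**(c) Stepsize.** Let $n\ge12$ and $0<\alpha\le1/4$. For every randomized one-query rule and every $t$, there is an instance with convex users, a $\mu$-strongly convex average, and parameters $(L,\mu,\nu,\tau,\gamma)=(3,\,1-3/n,\,0,\,2,\,2/3)$ such that, from $x_0=1$,
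$$\mathbb E[G_t]\ge e^{-49}e^{-256t/n}(1-\alpha)^{2t}G_0.$$

By (a), the exponent in Theorem 1(b) and (c) is optimal as $\delta\to0$. By (b), $F$ is optimal on the PL class up to a factor depending only on $\delta$. Greedy ordering suffices for this when $d\ge n$, and [12] covers smaller dimensions.

On the instances in (c), Theorem 1(b) accelerates when $\alpha$ is a small multiple of $1/n$. When $1/n\ll\alpha\ll1$, no one-query rule guarantees an exponent above $(2+o(1))\alpha\mu$.

## IV. Conclusion

Choosing mixtures pessimistically and scheduling them in balanced order gives SGD both transient acceleration and a second-order steady-state error, with one query per iteration.

Two questions remain open. We do not know whether the factors $\tau^2$ and $K^2$ in the stepsize conditions are necessary. Also, the instance in Theorem 2(b) is nonconvex, so a smaller dependence on $\kappa$ may be possible for convex users.

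## V. Supplementary Discussion

### A. Relation to the Assumptions of [1]

Let $\bar L\le L$ be the average smoothness constant of the users, and let

$$\mathrm{EI}_i=\alpha\langle\nabla f,\nabla f_i\rangle-\tfrac12\alpha^2\bar L\|\nabla f_i\|^2.$$

Assumption 4 of [1] asks for $C_1,C_2>0$ such that, for all $x$ and all $0<\alpha\le1/(2\bar L)$,

$$\operatorname{Var}_i[\mathrm{EI}_i]\ge C_1\alpha^2\|\nabla f\|^4+C_2\alpha^4\bar L^2\Big(\frac1n\sum_i\|\nabla f_i\|^2\Big)^2.\tag{6}$$

Lemma 1 of [1] gives a constant $c\le n-1$ with

$$\max_i\mathrm{EI}_i-\frac1n\sum_i\mathrm{EI}_i\ge\sqrt{\operatorname{Var}_i[\mathrm{EI}_i]/c}.$$

We take $c$, like $C_1$ and $C_2$, to be independent of $\alpha$; the value $n-1$ is always valid. Dividing by $\alpha$ and letting $\alpha\to0$ gives our Assumption 4 with $\gamma=\sqrt{C_1/c}$.

The contraction per step proved for OGQ is $(1+\sqrt2\gamma+\sqrt{2C_2/c})\alpha\mu$, and the one for SGQ is smaller. The inequality $c\ge4C_2$ stated in [1] gives the comparison in Section II.

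Removing the dissimilarity bound is essential, because the hypotheses of [1, Theorem 2] cannot all hold on the whole space.

**Proposition 1.** Under Assumptions 1 and 2, condition (6) is incompatible with $\sup_{i,x}\|\nabla f_i(x)-\nabla f(x)\|\le\Delta<\infty$.

*Proof.* Divide (6) by $\alpha^2$ and let $\alpha\to0$. This gives
$$C_1\|\nabla f\|^4\le\operatorname{Var}_i\langle\nabla f,\nabla f_i\rangle\le\Delta^2\|\nabla f\|^2.$$
So $\nabla f$ is bounded, which contradicts (2). ∎

### B. The Steady State of OGQ

**Proposition 2.** There is a convex quadratic instance with a strongly convex average that satisfies (6) and has the following property. For every $0<\alpha\le1/2$, OGQ has $G_t=\alpha/5$ for all $t$ from a suitable starting point.

*Proof.* In $\mathbb R^2$, take $f_0=0$ and $f_j(x)=\frac58\|x\|^2+jx^{(1)}$ for $j=\pm1,\pm2$. Then $f=\frac12\|x\|^2$, $\bar L=1$ and $\mathrm{EI}_0=0$. For $j=1,2$,

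$$a_j:=\tfrac12(\mathrm{EI}_j+\mathrm{EI}_{-j})=\tfrac{5\alpha}4\big(1-\tfrac{5\alpha}8\big)\|x\|^2-\tfrac12\alpha^2j^2.$$

The range of the five EIs is at least $\max(|a_1|,a_1-a_2)=\max(|a_1|,3\alpha^2/2)$. This is at least a positive constant times $\alpha\|x\|^2+\alpha^2$. Their variance is at least a tenth of the squared range, and $\frac15\sum_j\|\nabla f_j\|^2=\frac54\|x\|^2+2$. Hence (6) holds.

At $x_0=(0,\sqrt{2\alpha/5})$, every $j\ne0$ has $\mathrm{EI}_j=a_{|j|}<0$. OGQ selects user $0$ and never moves. ∎

On the same instance, Theorem 1(c) gives BGQ an error $O(\alpha^2)$ from every starting point, for all small $\alpha$.

## References

[1] N. Jiang, H.-T. Wai, M. Alizadeh, "Stochastic gradient descent with strategic querying," arXiv:2508.17144, 2025.

[2] Y. J. Cho, J. Wang, G. Joshi, "Client selection in federated learning: Convergence analysis and power-of-choice selection strategies," arXiv:2010.01243, 2020.

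[3] K. Mishchenko, A. Khaled, P. Richtárik, "Random reshuffling: Simple analysis with vast improvements," NeurIPS, 2020.

[4] Z. Liu, "Random reshuffling dominates stochastic gradient descent," arXiv:2606.32005, 2026.

[5] Y. Lu, W. Guo, C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," NeurIPS, 2022.

[6] J. Cha, J. Lee, C. Yun, "Tighter lower bounds for shuffling SGD: Random permutations and beyond," ICML, 2023.

[7] S. Sager, H. G. Bock, M. Diehl, "The integer approximation error in mixed-integer optimal control," *Math. Program.* 133, 2012.

[8] S. U. Stich, S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates," *JMLR* 21, 2020.

[9] H. Karimi, J. Nutini, M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," ECML PKDD, 2016.

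[10] I. Bárány, "On the power of linear dependencies," in *Building Bridges*, Springer, 2008.

[11] V. S. Grinberg, S. V. Sevast'yanov, "Value of the Steinitz constant," *Funct. Anal. Appl.* 14, 1980.

[12] OpenAI, "The Euclidean Steinitz–Bergström theorem," preprint, github.com/openai/math, 2026.

## Appendix

### A. Proof of Main Results

#### Proof of Lemma 2

Let $p=\nabla f(x)$, let $v$ attain $\Phi_\eta(x)$, and put $z=2\eta v$. First-order optimality over the convex hull gives

$$\langle p-z,v\rangle=S:=\max_i\langle p-z,\nabla f_i(x)\rangle.$$

Therefore

$$\Phi_\eta(x)=S+\frac{\|z\|^2}{4\eta}\ge S+K\|p\|\|z\|-\eta K^2\|p\|^2.$$

It suffices to prove

$$S+K\|p\|\|z\|\ge(1+\gamma-\delta)\|p\|^2.\tag{7}$$

Suppose $\|z\|\ge\|p\|$. Averaging over $i$ gives $S\ge\|p\|^2-\|p\|\|z\|$. The left side of (7) is then at least $K\|p\|^2\ge(1+\gamma)\|p\|^2$.

Now suppose $\|z\|<\|p\|$. By (2), the function $f-\langle p-z,\cdot\rangle$ has a minimizer $x'$, and $\nabla f(x')=p-z$. Let $i$ be the user given by Assumption 4 *at the point $x'$*, and put $e=\|\nabla f_i(x)-\nabla f_i(x')\|$. Since $1+\gamma\le\kappa$,

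$$S\ge(1+\gamma)\|p-z\|^2-\|p-z\|e\ge(1+\gamma)\|p\|^2-2\kappa\|p\|\|z\|-2\|p\|e.$$

If $f$ is $\mu$-strongly convex, then $e\le L\|x-x'\|\le\kappa\|z\|$, and (7) follows with $K=4\kappa$.

If every $f_j$ is convex, then cocoercivity of $\nabla f_i$ and monotonicity of the other gradients give

$$e^2\le L\langle\nabla f_i(x)-\nabla f_i(x'),x-x'\rangle\le nL\langle z,x-x'\rangle.$$

By (2), $\|x-x'\|\le(\|p\|+\|p-z\|)/\mu\le3\|p\|/\mu$. Thus $e^2\le3n\kappa\|p\|\|z\|$. Finally, $2\|p\|e\le\delta\|p\|^2+e^2/\delta$ and $2\kappa+3n\kappa/\delta\le K$, which proves (7). ∎

#### Proof of Theorem 1

Write

$$h=\alpha M,\quad\ell=hL,\quad\rho=\alpha HL\nu,\quad p_k=\nabla f(y_k),\quad B_k=\max_i\|g_i^k\|.$$

The parameter choices and (4) give

$$\theta=1500\,\ell/\delta,\qquad\theta\tau^2\le\delta/8,\qquad\alpha LH\le\ell\le1/66.\tag{8}$$

By smoothness, $\|g_i^k-\nabla f_i(y_k)\|\le\epsilon_k$. In particular, $B_k\le\nu+\tau\|p_k\|+\epsilon_k$.

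**Step 1: The iterates stay close to the virtual iterates.** Define

$$E_k=\max_{t_k\le t<t_{k+1}}\|\nabla f_{i_t}(x_t)-g_{i_t}^k\|,\qquad Q_k=\ell\|u_k\|+\alpha LHB_k+\ell E_k,$$

with $Q_{-1}=Q_{-2}=0$. Every user is queried in block $k$, so $\|g_i^{k+1}-g_i^k\|\le E_k$. The rounding step gives $\|\sum_iD_i^{k+1}g_i^k\|\le HB_k$. Hence

$$L\|x_{t_{k+1}}-y_{k+1}\|\le\alpha L(HB_k+nE_k)\le Q_k.\tag{9}$$

For $0\le s\le N_k$, let $P_s$ be the $s$-th centered partial sum in line 4 of the algorithm. Let $e_s$ be the sum of $\nabla f_{i_t}(x_t)-g_{i_t}^k$ over the first $s$ steps of the block. Then $\|P_s\|\le2HB_k$, $P_{N_k}=0$ and $\|e_s\|\le N_kE_k$. From $m^k=Mw^k+D^{k+1}-D^k$ we obtain

$$x_{t_k+s}-y_k=\Big(1-\frac s{N_k}\Big)(x_{t_k}-y_k)-\frac s{N_k}\Big(hu_k+\alpha\sum_iD_i^{k+1}g_i^k\Big)-\alpha P_s-\alpha e_s.$$

By (3), (9) and $x_0=y_0$, this implies

$$L\|x_t-y_k\|\le Q_{k-1}+3Q_k\qquad(t_k\le t\le t_{k+1}).\tag{10}$$

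Taking $s=N_k$ in the same identity gives

$$y_{k+1}=y_k-hu_k+\xi_k,\qquad\|\xi_k\|\le2hE_k,\tag{11}$$

where $\xi_k=\alpha\sum_iD_i^{k+1}(g_i^{k+1}-g_i^k)-\alpha e_{N_k}$. Thus $L\|y_{k+1}-y_k\|\le2Q_k$, and

$$L\|x_t-y_{k+1}\|\le Q_{k-1}+5Q_k\qquad(t_k\le t\le t_{k+1}).\tag{12}$$

**Step 2: The staleness is small.** Let $U_{-1}=0$ and $U_k=\max(Q_k,U_{k-1}/2)$, so that $Q_{k-j}\le2^jU_k$. We have $\epsilon_0=0$. For $k\ge1$, the points $z_i^k$ belong to block $k-1$. Therefore (12) and (10) give

$$\epsilon_k\le Q_{k-2}+5Q_{k-1}\le14U_k,\qquad E_k\le\epsilon_k+Q_{k-1}+3Q_k\le19U_k.\tag{13}$$

Substituting into the definition of $Q_k$ and using $33\ell\le1/2$,

$$Q_k\le\ell\|u_k\|+\ell\tau\|p_k\|+\rho+U_k/2.$$

So either $U_k=U_{k-1}/2$, or $U_k\le2(\ell\|u_k\|+\ell\tau\|p_k\|+\rho)$. Define $Z_{-1}=0$ and

$$Z_k=\tfrac14Z_{k-1}+12\ell^2\big(\|u_k\|^2+\tau^2\|p_k\|^2\big).$$

Induction now gives

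$$U_k^2\le Z_k+16\rho^2.\tag{14}$$

**Step 3: Descent over one block.** Fix any $\eta\in[4\theta,\delta]$. Smoothness and (11) give

$$\frac{G(y_k)-G(y_{k+1})}h\ge\langle p_k,u_k\rangle-2E_k\|p_k\|-\ell\|u_k\|^2-4\ell E_k^2.$$

Since $\|\bar g^k-p_k\|\le\epsilon_k$, we have $\langle p_k,u_k\rangle\ge J_k(u_k)+\theta\|u_k\|^2$.

Let $v^\circ$ attain $\Phi_\eta(y_k)$, and put $v=(1-\delta)v^\circ+\delta p_k$. Then $v=\sum_iw_i\nabla f_i(y_k)$ for some $w\in W$. The vector $u=\sum_iw_ig_i^k$ is feasible in line 2, and $\|u-v\|\le\epsilon_k$. Hence

$$\begin{aligned}
J_k(u_k)\ge J_k(u)&\ge\langle p_k,v\rangle-\epsilon_k\|p_k\|-2\epsilon_k\|u\|-\theta\|u\|^2\\
&\ge\langle p_k,v\rangle-\epsilon_k\|p_k\|-\tfrac\eta2\|u\|^2-4\epsilon_k^2/\eta\\
&\ge\langle p_k,v\rangle-\eta\|v\|^2-\epsilon_k\|p_k\|-5\epsilon_k^2/\eta\\
&\ge(1-\delta)\Phi_\eta(y_k)+\tfrac\delta2\|p_k\|^2-\epsilon_k\|p_k\|-5\epsilon_k^2/\eta.
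\end{aligned}$$

The second line uses Young's inequality and $\theta\le\eta/4$. The last line uses concavity and $\eta\le1/2$.

By (13) and $\eta\le\delta$,

$$(\epsilon_k+2E_k)\|p_k\|\le\tfrac\delta4\|p_k\|^2+\frac{2704U_k^2}\eta,\qquad\frac{5\epsilon_k^2}\eta+4\ell E_k^2\le\frac{1002U_k^2}\eta.$$

Combining these estimates,

$$\frac{G(y_k)-G(y_{k+1})}h\ge(1-\delta)\Phi_\eta(y_k)+\tfrac\delta4\|p_k\|^2+(\theta-\ell)\|u_k\|^2-\frac{4000U_k^2}\eta.\tag{15}$$

**Step 4: A Lyapunov function.** Put $A=62/\delta$ and

$$V_k=G(y_k)+AZ_{k-1}/L.$$

Then $V_0=G_0$, and $V_k$ does not depend on $\eta$. By (8), $4000h/\eta\le1000h/\theta\le A/L$. So (14) gives

$$\frac{4000hU_k^2}\eta+\frac{AZ_k}L\le\frac{AZ_{k-1}}{2L}+24A\ell h\big(\|u_k\|^2+\tau^2\|p_k\|^2\big)+\frac{64000h\rho^2}\eta.$$

Also $24A\ell\le\theta-\ell$ and $24A\ell\tau^2\le\delta/4$. The middle term is therefore absorbed by the two squared norms in (15).

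Suppose now that, for some $\lambda\in(0,L]$ and $\beta\ge0$,

$$\Phi_\eta(x)\ge2\lambda G(x)-\beta\qquad\text{for all }x.\tag{16}$$

Since $2\lambda h\le2\ell\le1/2$, we obtain

$$V_{k+1}\le\big(1-2(1-\delta)\lambda h\big)V_k+h\big(\beta+64000\rho^2/\eta\big).$$

Thus, for $k\ge j$,

$$V_k\le e^{-2(1-\delta)\lambda h(k-j)}V_j+\frac2{3\lambda}\Big(\beta+\frac{64000\rho^2}\eta\Big).\tag{17}$$

Let $t_k\le t\le t_{k+1}$. By (12), $L\|x_t-y_{k+1}\|\le7U_k$. Smoothness, the inequality $\|\nabla f\|^2\le2LG$, Young's inequality and (14) give

$$G_t\le\Big(1+\frac\delta2\Big)G(y_{k+1})+\Big(\frac1\delta+\frac12\Big)\frac{49U_k^2}L\le\Big(1+\frac\delta2\Big)V_{k+1}+\frac{992\rho^2}{\delta L}.\tag{18}$$

By (3), $(k+1)h\ge\alpha(t-n)$. Moreover $2\lambda\alpha n\le\delta\ell$ and $(1+\delta/2)e^{\delta\ell}\le1+\delta$. Hence (17) and (18) yield

$$G_t\le(1+\delta)e^{-2(1-\delta)\lambda\alpha t}G_0+\frac1\lambda\Big(\beta+\frac{5\cdot10^4\rho^2}\eta\Big).\tag{19}$$

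**Step 5: Three choices in (16).** Note that $F=10^5\rho^2/(\delta\mu)$ and $(1-\delta)(1-2\delta)\ge1-3\delta$.

For (a), take $\eta=\delta$. The choice $v=\nabla f(x)$ gives (16) with $\lambda=(1-\delta)\mu$ and $\beta=0$. Apply (19).

For (b), take $\eta=4\theta$. The user from Assumption 4 gives

$$\Phi_\eta\ge(1+\gamma-8\theta\tau^2)\|\nabla f\|^2-8\theta\nu^2.$$

So (16) holds with $\lambda=(1-2\delta)(1+\gamma)\mu\le L$ and $\beta=8\theta\nu^2$. Since $\rho\le\ell\nu$, (8) gives $5\cdot10^4\rho^2/\eta\le\theta\nu^2$. The last term of (19) is then at most $18\theta\nu^2/((1+\gamma)\mu)$, which proves (b).

For (c), take $\eta=\delta/K^2$. The additional stepsize condition ensures $\eta\ge4\theta$. Lemma 2 gives (16) with $\lambda=(1-2\delta)(1+\gamma)\mu$ and $\beta=0$. Then (19) proves the first claim.

For the second claim, let

$$j=\left\lceil\frac{\log_+(G_0/F)}{(1+\gamma)qM}\right\rceil.$$

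With the parameters of (c), inequality (17) gives $V_j\le F+K^2F\le2K^2F$. If $t$ satisfies (5) and lies in block $k$, then

$$qM(k+1-j)\ge\log(3K^2)-q(M+n)\ge\log(2K^2),$$

because $q(M+n)\le4\ell$. Now apply (17) from index $j$ with the parameters of (a). It gives $V_{k+1}\le F+0.6F$, and (18) gives $G_t\le2F$. ∎

### B. Proof of the Lower Bounds

#### Proof of Theorem 2(a)

Take $f_i(x)=a_ix^2/2$, with $a_1=(1+\gamma)\mu$ and $a_i=(1-\gamma/(n-1))\mu$ for $i>1$. The $a_i$ have mean $\mu$, and the assumptions hold with $\nu=0$ and $\tau=1+\gamma$.

Each step multiplies $G$ by $(1-\alpha a_{i_t})^2\ge(1-\alpha a_1)^2$. For permutations, use $1-\alpha a_i\ge e^{-\alpha a_i/(1-\alpha L)}$ and multiply over an epoch. ∎

#### Proof of Theorem 2(b)

The noise will force an oscillation in one group of coordinates, whatever the queries are. The objective converts this oscillation into a steady push along a direction of low curvature.

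**Construction.** Write $x=(u,z)\in\mathbb R^{d-1}\times\mathbb R$. Assign each user $i$ a coordinate $j(i)\in[[1,r']]$, as evenly as possible. Let $\pi=\frac1n\sum_ie_{j(i)}$, where the $e_j$ are the standard basis vectors. Then

$$\|\pi\|^2\le\max_j\pi_j\le\min(2/r',\,2/3).$$

Set

$$v_i=\tfrac\nu2(e_{j(i)}-\pi),\qquad s=\max(1,\lfloor r'/8\rfloor),\qquad a=\frac{\alpha\nu\sqrt s}{16},\qquad Y=\frac{\kappa a}{500}.$$

The $v_i$ have mean zero and norm at most $\nu$. Also $s\ge r'/16$, $\alpha Ls\le1/2$ and $Y\ge2a$.

With $\chi(u)=1-e^{-\|u\|^2/(2a^2)}$, define

$$f(u,z)=\frac L4\|u\|^2+\mu z^2+\frac{La^2}8\chi(u)\Big(1-\tanh\frac{z-Y}a\Big),\qquad f_i=f+\langle v_i,u\rangle.$$

The unique minimizer is $0$, with $f(0)=0$. Assumption 3 holds with $\tau=1$.

We have $\|\nabla\chi\|\le1/a$ and $\|\nabla^2\chi\|\le1/a^2$. So the Hessian of the last term of $f$ has norm at most $3L/8$, and Assumption 1 holds. The gradient is

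$$\nabla_uf=c(x)u\ \text{ with }c(x)\in[L/2,\,3L/4],\qquad\partial_zf=2\mu z-\frac{La}8\chi(u)\operatorname{sech}^2\frac{z-Y}a.$$

Since $\chi\le\|u\|/a$, we get $2\mu|z|\le|\partial_zf|+\frac14\|\nabla_uf\|\le\frac54\|\nabla f\|$. Since $\chi\le\|u\|^2/(2a^2)$,

$$f\le\frac{3L}8\|u\|^2+\mu z^2\le\Big(\frac3{2L}+\frac{25}{64\mu}\Big)\|\nabla f\|^2\le\frac{\|\nabla f\|^2}{2\mu}.$$

This verifies Assumption 2.

**Forced oscillation.** For any query sequence, the form of $\nabla_uf$ gives

$$u_{t+s}=\bar\omega u_t-\alpha\sum_{l=0}^{s-1}\omega_lv_{i_{t+l}},\qquad\bar\omega,\omega_l\in[\tfrac12,1],\quad\omega_{s-1}=1.$$

If $r'\ge8$, then $\|\sum_l\omega_le_{j(i_{t+l})}\|\ge\|\omega\|$, while $\|\pi\|\sum_l\omega_l\le\sqrt{2s/r'}\,\|\omega\|\le\|\omega\|/2$. So

$$\Big\|\sum_l\omega_lv_{i_{t+l}}\Big\|\ge\nu\|\omega\|/4\ge\nu\sqrt s/8.$$

If $r'<8$, then $s=1$, and the bound $\nu\sqrt s/8$ follows from $\|v_i\|\ge\nu/6$.

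Hence $\|u_t\|+\|u_{t+s}\|\ge2a$ for every $t$. Among any $2s$ consecutive times, at least $s$ therefore have $\|u_t\|\ge a$ and $\chi(u_t)\ge1/3$.

**Trapping.** Start at $x_0=(0,Y)$ and fix the realized values $\chi(u_t)$. Then $z_{t+1}=\psi_t(z_t)$, where

$$\psi_t(z)=z-2\alpha\mu z+\frac{\alpha La}8\chi(u_t)\operatorname{sech}^2\frac{z-Y}a.$$

Each $\psi_t$ is increasing, since $\psi_t'\ge1-2\alpha\mu-\alpha L/8>0$.

On $[Y-a,Y+a]$ we have $0\le2\alpha\mu z\le3\alpha La/500$, and the $\operatorname{sech}^2$ factor is at least $2/5$. On this interval each map moves a point by at most $\alpha La/8$. So any $2s$ consecutive maps, started at $Y$, keep the point in the interval. Its net displacement is at least

$$s\alpha La\Big(\frac1{60}-\frac6{500}\Big)>0.$$

By monotonicity, $z_{2sk}\ge Y$ for every $k$. Between these times, $z_t\ge(1-2\alpha\mu)^{2s}Y\ge Y/2$. Finally,

$$G_t\ge\frac{\mu Y^2}4=\frac{L^2a^2}{10^6\mu}\ge10^{-10}\,\frac{\alpha^2r'L^2\nu^2}\mu.\qquad∎$$

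#### Proof of Theorem 2(c)

We hide one helpful user at each scale of $|x|$.

**Construction.** Let $\varphi$ equal $1$ on $[0,1]$, vanish outside $(-1,2)$, and be linear on $[-1,0]$ and $[1,2]$. Draw $I_j$, $j\in\mathbb Z$, independently and uniformly from $[[1,n]]$. Define

$$b_i(\zeta)=\max_j\mathbf 1\{I_j=i\}\,\varphi(\zeta-j),\qquad f_i'(x)=x\big(1+b_i(-\log|x|)\big),\qquad f_i(0)=f_i'(0)=0.$$

Each $b_i$ is $1$-Lipschitz with values in $[0,1]$, so $f_i''=1+b_i-b_i'\in[0,3]$ almost everywhere. Near any noninteger $\zeta$, at most three of the $b_i$ are nonzero. Hence $f''\ge1-3/n$ almost everywhere.

Moreover, $\max_ib_i=1$ and $\sum_ib_i\le2$. Assumption 3 therefore holds with $(\nu,\tau)=(0,2)$. Assumption 4 holds with $\gamma=2/3$, because $2/(1+2/n)\ge5/3$. Also $x^2/2\le f(x)\le x^2$.

**Progress requires finding the hidden users.** Let $\zeta_t=-\log x_t$, so that $\zeta_0=0$. Each step increases $\zeta_t$ by an amount in $[\alpha,4\alpha]$. Each window $(j-1,j+2)$ thus contains at most $4/\alpha$ iterates.

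Say that $j$ is *hit* at step $t$ if $\zeta_t$ lies in its window and $i_t=I_j$. A step with no hit increases $\zeta_t$ by exactly $-\log(1-\alpha)$. A step with a hit adds at most $2\alpha$ more. So each index $j$ that is ever hit contributes a total excess of at most $8$.

Fix $j\ge2$. Run the rule, with the same random seed, on the instance in which the $j$-th term is deleted from every $b_i$. This run is independent of $I_j$. It receives the same initial gradients and coincides with the true run until the first hit of $j$. It queries at most $4/\alpha$ users inside the window. Hence $j$ is hit with probability at most $4/(\alpha n)$.

Only indices $-1\le j\le4\alpha t+1$ can be hit before time $t$. Therefore

$$\mathbb E[\zeta_t]\le-t\log(1-\alpha)+24+8\cdot4\alpha t\cdot\frac4{\alpha n}=-t\log(1-\alpha)+24+\frac{128t}n.$$

Since $G_t/G_0\ge e^{-2\zeta_t}/2$, Jensen's inequality gives

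$$\mathbb E[G_t/G_0]\ge e^{-49}e^{-256t/n}(1-\alpha)^{2t}.$$

This expectation is over both the instance and the rule, so some fixed instance satisfies the same bound. ∎
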